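\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,mathtools,hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Pt}{\mathcal P_2(\mathbb R^d)}
\newcommand{\dd}{\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Tunnelling for proximal descent schemes]{Tunnelling and its limits for proximal descent schemes on the Wasserstein space}
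\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the choice of step sizes can improve the proximal descent schemes of Lascu, Majka, \v{S}i\v{s}ka and Szpruch for entropy-regularized flat-convex functionals. Their rates involve a log-Sobolev constant that can be exponentially small in the inverse temperature $1/\sigma$. We keep their convexity, $L$-smoothness and integrability assumptions, drop the log-Sobolev inequality, and suppose that the initial sublevel set has finite Wasserstein diameter $D$. For $\bar\tau\geq 1/(2L)$, the prox-linear scheme with exact steps of adaptively chosen size at most $\bar\tau$ reaches any fixed accuracy above $D^2/(2\bar\tau)$ in $O(1/\sigma)$ iterations, independently of the dimension. This threshold is exact: below it, there are one-dimensional problems that need $e^{c/\sigma}$ iterations. Exponential worst-case lower bounds also hold for the proximal gradient scheme with arbitrary steps, and for the prox-linear scheme with any constant step. For prox-linear step sequences fixed in advance we prove a worst-case lower bound of order $1/(\sigma\log(1/\sigma))$.
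\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the number of proximal steps needed to solve
\begin{equation}\label{eq:problem}
\inf_{\mu\in\Pt}F^\sigma(\mu),\qquad F^\sigma(\mu)\coloneqq F(\mu)+\sigma\KL(\mu|\rho),
\end{equation}
when $F$ is flat-convex with an $L$-Lipschitz Wasserstein gradient, $\rho\propto e^{-U}$ is log-concave, and $\sigma>0$ is small. Lascu, Majka, \v{S}i\v{s}ka and Szpruch \cite{LMSS} proved that three schemes built on the Jordan--Kinderlehrer--Otto (JKO) step \cite{JKO} converge linearly, provided that the proximal Gibbs measures satisfy a log-Sobolev inequality (LSI) with a uniform constant $C_{\rm LS}$. For the two schemes that linearize $F$, they take steps of order $1/L$, and the error contracts on a scale of $L/(\sigma C_{\rm LS})$ iterations. For two-layer neural networks, the standard lower bound on $C_{\rm LS}$ is exponentially small in $1/\sigma$.

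We ask whether this exponential cost is caused by the schemes or by their step sizes. The answer is different for the two linearized schemes.

\subsection{JKO-based stepping schemes}
Write $f_\mu\coloneqq\frac{\delta F}{\delta\mu}(\mu,\cdot)$. With variable steps $\tau_n>0$, the proximal point, prox-linear and proximal gradient schemes of \cite{LMSS} are, respectively,
\begin{align}
\mu^{n+1}&=\argmin_\nu\Big\{F^\sigma(\nu)+\frac1{2\tau_n}\W_2^2(\nu,\mu^n)\Big\},\label{eq:pp}\\
\mu^{n+1}&=\argmin_\nu\Big\{\int f_{\mu^n}\dd\nu+\sigma\KL(\nu|\rho)+\frac1{2\tau_n}\W_2^2(\nu,\mu^n)\Big\},\label{eq:pl}\\
\mu^{n+1}&=\argmin_\nu\Big\{\sigma\KL(\nu|\rho)+\frac1{2\tau_n}\W_2^2\big(\nu,(I_d-\tau_n\nabla f_{\mu^n})_\#\mu^n\big)\Big\}.\label{eq:pg}
\end{align}

\subsection{Connection to the Wasserstein gradient flow}
The following heuristic explains our approach. Short steps imitate the Wasserstein gradient flow of $F^\sigma$, which can stay behind an energy barrier for an exponentially long time. A long step can jump over the barrier. Carrying a mass $t$ over a distance $R$ costs $tR^2/(2\tau)$, whatever lies in between, and the gain in linearized energy is also of order $t$. We call such a move \emph{tunnelling}.

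The obstacle is that long steps are unstable when $F$ is nonlinear. The linearization error is of order $L\W_1\W_2$, while the guaranteed gain is $\W_2^2/(2\tau)$. A step with $\tau\gg1/L$ is therefore safe if $\W_1\ll\W_2/(L\tau)$, that is, if a little mass travels far and the rest hardly moves. Our main estimate shows that, whenever the short step stalls, a suitably sized long step is of this kind. It uses no information about wells or barriers.

\subsection{Our contribution}
We work under Assumptions \ref{ass:convex}--\ref{ass:rho}, which do not include an LSI. Let $\Delta$ be the initial optimality gap and $D$ the $\W_2$-diameter of the initial sublevel set, both assumed finite.
\begin{itemize}
\item In Theorems \ref{thm:step} and \ref{thm:upper}, we give an adaptive rule for the steps of \eqref{eq:pl} in $[1/(2L),\bar\tau]$. It reaches the accuracy $D^2/(2\bar\tau)+\varepsilon$ in $O(1+(L\bar\tau)^{10}\Delta/\sigma+\sigma/\varepsilon)$ iterations.
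\item In Theorem \ref{thm:floor}, we show that $D^2/(2\bar\tau)$ is exact, including the constant. For each smaller accuracy there is an example on which all steps bounded by $\bar\tau$ need $e^{c/\sigma}$ iterations. On the same example, \eqref{eq:pg} needs $e^{c/\sigma}$ iterations with any steps.
\item In Theorem \ref{thm:fixed}, we treat steps of any length that are fixed in advance. On one family of nonlinear problems, the worst-case iteration count of \eqref{eq:pl} is at least $e^{1/\sigma}$ for every constant step, and at least of order $1/(\sigma\log(1/\sigma))$ for every sequence.
\end{itemize}
All these results count exact proximal steps. A long step need not be a geodesically convex problem, and we make no claim about the cost of computing it. We do not claim that the exponent $10$ is optimal, or that adaptive steps need the factor $1/\sigma$. We also leave open whether a sequence fixed in advance can achieve a polynomial bound.

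\subsection{Related works}
The closest work is \cite{LMSS}, which builds on the continuous-time analysis of \cite{NWS,Chizat}. The global rates we know for linearized JKO schemes assume a functional inequality, as in \cite{LMSS}, or convexity in the transport geometry, as in \cite{SKL} and the accelerated methods of \cite{Nylof,Ushiyama}. The proximal point scheme is also analysed in \cite{ZC}. Kent, Blanchet and Glynn \cite{KBG} minimize a linearization over a Wasserstein ball, which resembles our choice of the long step. Their analysis assumes a \L ojasiewicz inequality. In Euclidean convex optimization, long steps improve the exponent of the condition number \cite{AP}.

Entropic fictitious play and conditional gradient methods \cite{CRW,Lavigne} also need no LSI, and their iteration bounds can be better than ours. They compute the proximal Gibbs measure and mix it with the current iterate. The scheme \eqref{eq:pl} performs no mixing, and our result is that it avoids the exponential cost anyway.

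Metastability of the gradient flow is classical; see \cite{MS}, and \cite{McBride} for its consequences for Wasserstein samplers. The example in Theorem \ref{thm:floor} is a double well of that classical type.

Our proofs borrow several ideas. Lemma \ref{lem:comparison} is a variant of the $L^1$-contraction principle of Jacobs, Kim and Tong \cite{JKT}. The auxiliary measure in Lemma \ref{lem:flat} is one step of the proximal sampler \cite{LST,CCSW}, and the Gaussian change of measure there is the one behind Wang's Harnack inequality \cite{Wang}. The truncation in Lemma \ref{lem:tunnel} is modelled on the estimates of Boccardo and Gallou\"et \cite{BG} for elliptic equations with measure data.

\section{Preliminaries and assumptions}
\subsection{Notation}
We write $\W_1,\W_2$ for the Wasserstein distances on $\Pt$, $\|\cdot\|$ for the total mass of the variation of a signed measure, and $\Var(\mu)\coloneqq\min_{x_0}\int|x-x_0|^2\mu(\dd x)$. The excess of $\mu$ over a finite measure $\omega$ is
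\[
\ex(\mu|\omega)\coloneqq\sup\{\mu(A)-\omega(A):A\text{ Borel}\}.
\]
Standard facts are listed in Appendix \ref{app}.

\begin{assumption}[Flat convexity of $F$]\label{ass:convex}
The function $F:\Pt\to\R$ is bounded below and has a flat derivative $f_\mu$ such that, for all $\mu,\nu\in\Pt$,
\[
F(\nu)-F(\mu)=\int_0^1\!\!\int f_{\mu+t(\nu-\mu)}\,\dd(\nu-\mu)\,\dd t\geq\int f_\mu\,\dd(\nu-\mu).
\]
\end{assumption}

\begin{assumption}[Lipschitz Wasserstein gradient]\label{ass:lip}
Each $f_\mu$ is differentiable, and there is $L>0$ with $|\nabla f_\mu(x)-\nabla f_\nu(y)|\leq L(|x-y|+\W_2(\mu,\nu))$ for all $x,y,\mu,\nu$.
\end{assumption}

\begin{assumption}[Reference measure]\label{ass:rho}
The probability measure $\rho\propto e^{-U}$ has a convex potential $U:\R^d\to\R$, and $e^{-f_\mu/\sigma}\in L^1(\rho)$ for each $\mu\in\Pt$.
\end{assumption}

These conditions are among those used for \eqref{eq:pl} in \cite{LMSS}. The last one lets us define the proximal Gibbs measure $\Phi[\mu]\propto e^{-f_\mu/\sigma}\rho$. A step of \eqref{eq:pl} from $\mu$ is then
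\[
J_\tau\mu\coloneqq\argmin_\nu\Big\{\sigma\KL(\nu|\Phi[\mu])+\frac1{2\tau}\W_2^2(\nu,\mu)\Big\},
\]
which exists and is unique for every $\tau>0$ by Lemma \ref{lem:wellposed}. If $F^\sigma(\mu)<\infty$, its length and its predicted gain are
\begin{align*}
r_\mu(\tau)&\coloneqq\W_2(J_\tau\mu,\mu),\\
e_\mu(\tau)&\coloneqq\max_\nu\Big\{\sigma\KL(\mu|\Phi[\mu])-\sigma\KL(\nu|\Phi[\mu])-\frac1{2\tau}\W_2^2(\nu,\mu)\Big\}\geq0.
\end{align*}
For an initial measure $\mu^0$ we set
\[
\Delta\coloneqq F^\sigma(\mu^0)-\inf F^\sigma,\qquad
D\coloneqq\operatorname{diam}_{\W_2}\{\mu:F^\sigma(\mu)\leq F^\sigma(\mu^0)\}.
\]

\begin{remark}\label{rem:D}
If $\sigma U$ is $\beta$-strongly convex, Talagrand's inequality gives $\W_2^2(\mu,\rho)\leq2(F^\sigma(\mu)-\inf F)/\beta$. Hence $D^2\leq8(F^\sigma(\mu^0)-\inf F)/\beta$.
\end{remark}

\section{Main results}
For the upper bound, we fix a largest step size $\bar\tau\geq1/(2L)$ and put
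\begin{equation}\label{eq:constants}
\tau_0\coloneqq\frac1{2L},\qquad s\coloneqq\frac\sigma{5L},\qquad\theta\coloneqq\frac1{10L\bar\tau}\leq\frac15 .
\end{equation}

\begin{definition}[Admissible step]
Let $F^\sigma(\mu)<\infty$ and $m(\mu)\coloneqq\min\{\theta^5/50,\ e_\mu(\bar\tau)/\sigma\}$. A step size $\tau\in[\tau_0,\bar\tau]$ is \emph{admissible} at $\mu$ if
\[
F^\sigma(J_\tau\mu)\leq F^\sigma(\mu)-\tfrac12\sigma\, m(\mu)^2 .
\]
\end{definition}

The proof that admissible steps exist has three parts.
\begin{enumerate}
\item If the step $\tau_0$ gains little, then $\mu$ is close to a measure whose density relative to $\Phi[\mu]$ hardly drops within distance $\sqrt s$ of a typical point (Lemma \ref{lem:flat}).
\item In that situation, a step of suitable length has $\W_1\leq3\theta\W_2$ (Lemma \ref{lem:tunnel}).
\item The linearization error of such a step is smaller than its gain (Lemma \ref{lem:error}).
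\end{enumerate}

\begin{theorem}[Existence of admissible steps]\label{thm:step}
Let Assumptions \ref{ass:convex}--\ref{ass:rho} hold, let $\bar\tau\geq\tau_0$ and $F^\sigma(\mu)<\infty$, and write $m=m(\mu)$. Suppose that $\tau_0$ is not admissible at $\mu$.
\begin{enumerate}
\item We have $m>0$, and the equation $r_\mu(\tau)^2=sm$ has a solution $\tau\in(\tau_0,\bar\tau]$.
\item For any such solution, every $\tau'\in[\tau,\min\{(1+\zeta)\tau,\bar\tau\}]$ is admissible, where
\[
\zeta\coloneqq\frac{\theta^4}{\KL(\mu|\Phi[\mu])\,\big(1+\Var(\mu)/(sm)\big)^2}.
\]
\end{enumerate}
\end{theorem}

The resulting rule is to try $\tau_0$ and, if it fails, to solve a scalar equation. The rule does not use $D$ or $\inf F^\sigma$. Since $r_\mu$ is nondecreasing, part 2 shows that bisection in $\log\tau$ finds an admissible step with $O(\log(2+L\bar\tau/\zeta))$ trial steps.

\begin{theorem}[Convergence without an LSI]\label{thm:upper}
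Let Assumptions \ref{ass:convex}--\ref{ass:rho} hold, let $\bar\tau\geq\tau_0$, and suppose that $\Delta,D<\infty$. If each step $\tau_n$ of \eqref{eq:pl} is admissible at $\mu^n$, then for every $\varepsilon>0$,
\[
F^\sigma(\mu^n)-\inf F^\sigma\leq\frac{D^2}{2\bar\tau}+\varepsilon
\qquad\text{for all}\qquad
n\geq5000\,(10L\bar\tau)^{10}\,\frac\Delta\sigma+\frac{2\sigma}\varepsilon+1 .
\]
\end{theorem}

In particular, the choice $\bar\tau=\max\{\tau_0,D^2/\varepsilon\}$ gives accuracy $\varepsilon$ after
\begin{equation}\label{eq:count}
O\Big(1+\frac\sigma\varepsilon+\frac\Delta\sigma\Big(1+\frac{LD^2}\varepsilon\Big)^{10}\Big)
\end{equation}
iterations, with a numerical implied constant.

We now turn to lower bounds. In all our examples $\sigma U$ is strongly convex and $f_\mu$ is uniformly bounded. The uniform LSI of \cite{LMSS} therefore holds as well, by the Holley--Stroock criterion \cite{HS}.

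\begin{theorem}[Exactness of the threshold]\label{thm:floor}
Let $\bar\tau,D_0>0$ and $0<\varepsilon<D_0^2/(2\bar\tau)$. There are $f\in C_c^2(\R)$, a strongly convex $u:\R\to\R$ and $c,\sigma_0>0$ with the following property. For $\sigma\leq\sigma_0$, take $F(\mu)=\int f\dd\mu$, $U=u/\sigma$ and $\mu^0=\rho$. Then Assumptions \ref{ass:convex}--\ref{ass:rho} hold, $L$ and $\Delta$ are bounded independently of $\sigma$, $D\leq D_0$, and
\[
F^\sigma(\mu^n)-\inf F^\sigma>\varepsilon\qquad\text{for all }n\leq e^{c/\sigma}
\]
in each of the following cases:
\begin{enumerate}
\item the iterates follow \eqref{eq:pp} or \eqref{eq:pl}, with any steps $\tau_n\in(0,\bar\tau]$;
\item the iterates follow \eqref{eq:pg}, with any steps $\tau_n\in(0,\infty)$.
\end{enumerate}
\end{theorem}

Here the steps may be chosen with full knowledge of the problem. Thus adaptive steps separate \eqref{eq:pl} from \eqref{eq:pg} exponentially, although their rates in \cite{LMSS} are of the same order. In the last theorem the steps may be arbitrarily long, but they are chosen before the problem.

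\begin{theorem}[Steps fixed in advance]\label{thm:fixed}
There are functions $(F_g)_{g\in[1,201]}$ on $\mathcal P_2(\R)$, a strongly convex $u$ and $\sigma_0>0$ with the following property. For $\sigma\leq\sigma_0$ and $U=u/\sigma$, Assumptions \ref{ass:convex}--\ref{ass:rho} hold, and there is an initial measure $\mu^0$, independent of $g$, for which $L,\Delta,D$ are bounded uniformly in $g$ and $\sigma$. Moreover, for every sequence $(\tau_n)\subset(0,\infty)$ there is $g$ such that the iterates of \eqref{eq:pl} satisfy $F_g^\sigma(\mu^n)-\inf F_g^\sigma\geq1/4$
\begin{enumerate}
\item for all $n\leq e^{1/\sigma}$, if the sequence is constant;
\item for all $n\leq\big(100\,\sigma\log(1/\sigma)\big)^{-1}$, in general.
\end{enumerate}
\end{theorem}

\section{Two-layer mean-field neural networks}
Let $(y,z)$ be random data with $|y|\leq1$. Let the neuron $\hat\varphi(x,z)$ be twice continuously differentiable in $x\in\R^d$, with $|\hat\varphi|$, $|\nabla_x\hat\varphi|$ and the operator norm of $\nabla_x^2\hat\varphi$ at most $1$. Consider
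\[
F(\mu)=\frac12\,\E\Big[\Big(y-\int\hat\varphi(x,z)\mu(\dd x)\Big)^2\Big],\qquad U(x)=\frac{\beta|x|^2}{2\sigma}.
\]

\begin{proposition}
Let $\beta,\sigma,\varepsilon\in(0,1]$, $\mu^0=\rho$ and $\bar\tau=16/(\beta\varepsilon)$. With admissible steps, \eqref{eq:pl} reaches accuracy $\varepsilon$ in $O(\sigma^{-1}(\beta\varepsilon)^{-10})$ iterations.
\end{proposition}
\begin{proof}
The function $F$ is convex, takes values in $[0,2]$, and has flat derivative
\[
f_\mu(x)=\E\Big[\Big(\int\hat\varphi(\cdot,z)\dd\mu-y\Big)\hat\varphi(x,z)\Big].
\]
The residual in parentheses is bounded by $2$ and is $1$-Lipschitz in $\mu$ for $\W_2$. So $|f_\mu|\leq2$, and the assumptions hold with $L=2$. Also $\Delta\leq2$, and $D^2\leq16/\beta$ by Remark \ref{rem:D}. Apply Theorem \ref{thm:upper} with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

For comparison, \cite{LMSS} combined with the Holley--Stroock criterion gives $O(\beta^{-1}e^{4/\sigma}\log(2/\varepsilon))$ iterations. When $\beta$ and $\varepsilon$ are powers of $\sigma$, that bound is exponential in $1/\sigma$ and ours is polynomial. For fixed $\sigma$ and $\varepsilon\to0$, the linear rate of \cite{LMSS} is better.

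\section{Proofs of Theorems \ref{thm:step} and \ref{thm:upper}}
Throughout this section Assumptions \ref{ass:convex}--\ref{ass:rho} hold. Fix $\mu$ with $F^\sigma(\mu)<\infty$, and write $\pi=\Phi[\mu]$, $r=r_\mu$ and $e=e_\mu$. Since $f_\mu$ grows at most quadratically, $\KL(\mu|\pi)<\infty$.

\begin{lemma}[Structure of a stalled measure]\label{lem:flat}
There are $\delta\in[0,2e(\tau_0)/\sigma]$, a probability measure $\tilde\mu=\tilde p\,\pi$ with $\tilde p>0$, and a function $H\geq0$ such that
\begin{equation}\label{eq:small}
\|\mu-\tilde\mu\|\leq\sqrt{2\delta},\qquad\int H^2\dd\mu\leq\delta,
\end{equation}
and, for $\mu$-a.e.\ $x$ and all $|v|\leq1$,
\begin{equation}\label{eq:harnack}
\tilde p(x+\sqrt s\,v)\geq\big(1-H(x)^2-3H(x)|v|\big)\,\tilde p(x).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1. Construction.} Let $G$ be the density of $N(0,sI)$ and $\bar p\coloneqq(\mu*G)/(\pi*G)>0$. On $\R^d\times\R^d$, define the probability measures
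\[
P=\mu(\dd x)G(z-x)\dd z,\qquad\Pi=\pi(\dd x)G(z-x)\dd z,\qquad Q=\bar p(z)\,\Pi .
\]
Both $P$ and $Q$ have second marginal $\mu*G$. Let $\mu_z$ be the conditional law of $x$ given $z$ under $P$, and $\pi_z$ the common conditional law under $\Pi$ and $Q$. The first marginal of $Q$ is $\tilde\mu=\tilde p\,\pi$ with $\tilde p=\bar p*G$. Put
\[
\delta\coloneqq\KL(P|Q)=\int\KL(\mu_z|\pi_z)\,(\mu*G)(\dd z).
\]

\emph{Step 2. The bound on $\delta$.} The chain rule and the data processing inequality give
\[
\KL(\mu|\pi)=\KL(P|\Pi)=\KL(Q|\Pi)+\delta\geq\KL(\tilde\mu|\pi)+\delta .
\]
The potential of $\pi_z$ is $f_\mu/\sigma+U+|\cdot-z|^2/(2s)$, which is $(4L/\sigma)$-strongly convex. Joint convexity of $\W_2^2$ and Talagrand's inequality yield
\[
\W_2^2(\mu,\tilde\mu)\leq\int\W_2^2(\mu_z,\pi_z)\,(\mu*G)(\dd z)\leq\frac{\sigma\delta}{2L}.
\]
Using $\tilde\mu$ as a competitor, we get $e(\tau_0)\geq\sigma\delta-L\W_2^2(\mu,\tilde\mu)\geq\sigma\delta/2$.

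\emph{Step 3. Proof of \eqref{eq:small}.} Let $\gamma=N(0,I)$. Where $\tilde p(x)<\infty$, the function $q_x(\xi)\coloneqq\bar p(x+\sqrt s\,\xi)/\tilde p(x)$ is a probability density with respect to $\gamma$. Conditioning on $x$ instead of $z$ gives
\[
\delta=\KL(\mu|\tilde\mu)+\int\KL(\gamma|q_x\gamma)\,\mu(\dd x).
\]
Set $H(x)^2\coloneqq\int(\sqrt{q_x}-1)^2\dd\gamma\leq\KL(\gamma|q_x\gamma)$. Together with Pinsker's inequality, this proves \eqref{eq:small}.

\emph{Step 4. Proof of \eqref{eq:harnack}.} Let $a=\sqrt{q_x}-1$ and $Z(\xi)=e^{v\cdot\xi-|v|^2/2}$. Then $q_x\geq1+2a$, $2\int a\,\dd\gamma=-H(x)^2$ and $\int(Z-1)^2\dd\gamma=e^{|v|^2}-1$. Consequently,
\begin{align*}
\frac{\tilde p(x+\sqrt s\,v)}{\tilde p(x)}=\int q_xZ\,\dd\gamma
&\geq1-H(x)^2+2\int a(Z-1)\dd\gamma\\
&\geq1-H(x)^2-2H(x)\sqrt{e^{|v|^2}-1}.
\end{align*}
For $|v|\leq1$ the square root is at most $\frac32|v|$.
\end{proof}

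\begin{lemma}[Tunnelling]\label{lem:tunnel}
Let $\tau\leq\bar\tau$, $\nu=J_\tau\mu$ and $m=r(\tau)^2/s$, and let $\delta$ be as in Lemma \ref{lem:flat}. If $\sqrt\delta\leq m\leq\theta^5/50$, then $\W_1(\nu,\mu)\leq3\theta\,\W_2(\nu,\mu)$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be a $\W_2$-optimal coupling of $(\mu,\nu)$ and $v=(Y-X)/\sqrt s$, so that $\E|v|^2=m$. It suffices to show that $\E|v|\leq3\theta\sqrt m$. Put $k=\dd\nu/\dd\pi$ and $\psi=\log(k/\tilde p)=\log(\dd\nu/\dd\tilde\mu)$.

\emph{Step 1. Most pairs nearly decrease $\psi$.} By Lemma \ref{lem:pointwise} and \eqref{eq:constants}, $\psi(X)$ and $\psi(Y)$ are a.s.\ finite and
\[
\log k(X)-\log k(Y)\geq\frac{s|v|^2}{2\tau\sigma}\geq\theta|v|^2 .
\]
Write $H=H(X)$ and $A=\{|v|\leq1,\ H\leq1/8\}$. Markov's inequality gives $\PP(A^c)\leq m+64\delta\leq\frac32m$. On $A$ we have $H^2+3H|v|\leq1/2$. Since $\log(1-t)\geq-2t$ on $[0,1/2]$, \eqref{eq:harnack} and Young's inequality give
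\begin{equation}\label{eq:increment}
\psi(X)-\psi(Y)\geq\theta|v|^2-2H^2-6H|v|\geq\frac\theta2|v|^2-\frac{20H^2}\theta\qquad\text{on }A.
\end{equation}

\emph{Step 2. Truncation.} Let $w=\theta^3/4$ and $\Theta(t)=\max\{-1,\min\{1,t/w\}\}$, and define
\[
I=\E\big[\Theta(\psi(X))-\Theta(\psi(Y))\big],\qquad A_w=A\cap\{|\psi(X)|\leq w,\ |\psi(Y)|\leq w\}.
\]
The function $\Theta(\psi)$ has the sign of $\nu-\tilde\mu$, so by \eqref{eq:small},
\[
I=\int\Theta(\psi)\,\dd(\mu-\tilde\mu)-\int\Theta(\psi)\,\dd(\nu-\tilde\mu)\leq\sqrt2\,m-|\nu-\tilde\mu|(|\psi|>w).
\]
We bound $I$ from below on three events. On $A^c$ the integrand is at least $-2$. On $A\setminus A_w$ it is at least $-20H^2/(\theta w)$, by \eqref{eq:increment} and because $\Theta$ is nondecreasing and $(1/w)$-Lipschitz. On $A_w$ it equals $(\psi(X)-\psi(Y))/w$. Hence
\[
I\geq\frac\theta{2w}\E\big[|v|^2\mathbf 1_{A_w}\big]-3m-\frac{20m^2}{\theta w}.
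\]
Since $20m/(\theta w)=80m/\theta^4\leq8/25$, the two bounds imply
\begin{equation}\label{eq:two}
\frac\theta{2w}\E\big[|v|^2\mathbf 1_{A_w}\big]+|\nu-\tilde\mu|(|\psi|>w)\leq5m .
\end{equation}

\emph{Step 3. Conclusion.} On $\{|\psi|>w\}$ we have $|k-\tilde p|\geq(1-e^{-w})\max\{k,\tilde p\}\geq\frac w2\max\{k,\tilde p\}$. By \eqref{eq:two}, this set has mass at most $10m/w$ under both $\nu$ and $\tilde\mu$. By \eqref{eq:small}, its mass under $\mu$ is at most $10m/w+m$. Therefore
\[
\PP(A_w^c)\leq\tfrac52m+20m/w\leq21m/w .
\]
Applying the Cauchy--Schwarz inequality on $A_w$ and on its complement, we obtain
\[
\E|v|\leq\sqrt{\frac{10wm}\theta}+\sqrt m\,\sqrt{\frac{21m}w}\leq\Big(\sqrt{\tfrac52}+\sqrt{\tfrac{84}{50}}\Big)\theta\sqrt m\leq3\theta\sqrt m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step} 1]
Lemma \ref{lem:error} gives, for every $\tau>0$,
\begin{equation}\label{eq:gain}
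F^\sigma(\mu)-F^\sigma(J_\tau\mu)\geq e(\tau)+\frac{r(\tau)^2}{2\tau}-\frac23L\,r(\tau)\,\W_1(J_\tau\mu,\mu).
\end{equation}
For $\tau=\tau_0$ the right-hand side is at least $e(\tau_0)+Lr(\tau_0)^2/3$. Since $\tau_0$ is not admissible,
\begin{equation}\label{eq:stall}
e(\tau_0)+\tfrac13Lr(\tau_0)^2<\tfrac12\sigma m^2 .
\end{equation}
Thus $m>0$ and $r(\tau_0)^2<\frac{15}2sm^2<sm$. Using $J_{\bar\tau}\mu$ as a competitor in the definition of $e(\tau_0)$, we find
\[
Lr(\bar\tau)^2\geq e(\bar\tau)-e(\tau_0)\geq\sigma m-\tfrac12\sigma m^2\geq Lsm .
\]
The function $r$ is continuous by Lemma \ref{lem:wellposed}, so a solution exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step} 2]
Write $\nu=J_\tau\mu$, $\nu'=J_{\tau'}\mu$ and $r'=r(\tau')\geq\sqrt{sm}$. By \eqref{eq:stall} and Lemma \ref{lem:flat}, $\delta\leq m^2$. Lemma \ref{lem:tunnel} therefore gives $\W_1(\nu,\mu)\leq3\theta r'$.

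By Lemma \ref{lem:wellposed} and $e(\tau')\geq0$,
\[
\|\nu-\nu'\|^2\leq\frac{\zeta r'^2}{2\tau'\sigma}\leq\zeta\KL(\mu|\pi).
\]
Let $x_0$ be the mean of $\mu$. Then $\int|x-x_0|^2\dd(\nu+\nu')\leq4(\Var(\mu)+r'^2)$, so
\[
\W_1(\nu,\nu')^2\leq\Big(\int|x-x_0|\,\dd|\nu-\nu'|\Big)^2\leq4\|\nu-\nu'\|\Big(1+\frac{\Var(\mu)}{sm}\Big)r'^2\leq4\theta^2r'^2 .
\]
Hence $\W_1(\nu',\mu)\leq5\theta r'$. Since $1/(2\tau')\geq5L\theta$, inequality \eqref{eq:gain} yields
\[
F^\sigma(\mu)-F^\sigma(\nu')\geq\big(5-\tfrac{10}3\big)L\theta r'^2\geq\tfrac13\theta\sigma m\geq\tfrac12\sigma m^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $m_0=\theta^5/50$ and $a_n=F^\sigma(\mu^n)-\inf F^\sigma-D^2/(2\bar\tau)$. The sequence $(a_n)$ is nonincreasing, so the iterates stay in the initial sublevel set. For every $\nu$ in that set, the lower bound in Lemma \ref{lem:error} gives
\[
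e_{\mu^n}(\bar\tau)\geq F^\sigma(\mu^n)-F^\sigma(\nu)-\frac{D^2}{2\bar\tau}.
\]
Thus $e_{\mu^n}(\bar\tau)\geq a_n$, and admissibility implies
\[
a_{n+1}\leq a_n-\frac\sigma2\min\Big\{m_0,\frac{a_n}\sigma\Big\}^2\qquad\text{whenever }a_n>0.
\]
The total decrease is at most $\Delta$. Hence at most $2\Delta/(\sigma m_0^2)=5000\,\theta^{-10}\Delta/\sigma$ indices have $a_n\geq\sigma m_0$. If $0<a_{n+1}\leq a_n<\sigma m_0$, then $1/a_{n+1}\geq1/a_n+1/(2\sigma)$. Hence at most $2\sigma/\varepsilon+1$ indices have $\varepsilon<a_n<\sigma m_0$. Adding the two counts proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:floor}}
\begin{proof}
\emph{Step 1. The example.} Choose $0<2a<b<D_0$ and then $\beta>0$ such that
\[
\kappa\coloneqq\frac{(b-2a)^2}{2\bar\tau}>\varepsilon+\frac{\beta b^2}2 .
\]
Choose $\Lambda>0$ with $b+4\sqrt{\kappa/\Lambda}\leq D_0$. Let $\mathsf d(x)$ be the distance from $x$ to $[0,b]$, and define
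\[
f(x)=-\kappa\Big(1-\frac{(x-b)^2}{a^2}\Big)_+^3,\qquad u(x)=\frac\beta2x^2+\Lambda\,\mathsf d(x)^2,\qquad S=[-a,a].
\]
The assumptions hold with any $L\geq\|f''\|_\infty$, and $\Delta\leq\kappa$. By Laplace's principle, as $\sigma\to0$,
\begin{equation}\label{eq:inf}
\inf F^\sigma=-\sigma\log\int e^{-f/\sigma}\dd\rho\longrightarrow\min(f+u)\leq-\kappa+\frac{\beta b^2}2<-\varepsilon .
\end{equation}
Likewise, $\rho(S^c)\leq e^{-2c/\sigma}$ for small $\sigma$, where $c=\beta a^2/5$.

\emph{Step 2. The diameter.} If $F^\sigma(\mu)\leq F^\sigma(\rho)$, then $\sigma\KL(\mu|\rho)\leq\kappa$. The Donsker--Varadhan inequality gives
\[
\frac\Lambda2\int\mathsf d^2\dd\mu\leq\kappa+\sigma\log\int e^{\Lambda\mathsf d^2/(2\sigma)}\dd\rho .
\]
The last term tends to $0$ by Laplace's principle. So for small $\sigma$, every such $\mu$ lies within $\W_2$-distance $2\sqrt{\kappa/\Lambda}$ of a measure on $[0,b]$. Hence $D\leq D_0$.

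\emph{Step 3. One step.} We claim that, in both cases,
\begin{equation}\label{eq:leak}
\ex(\mu^{n+1}|\rho)\leq\ex(\mu^n|\rho)+\rho(S^c).
\end{equation}
In case 1 the two schemes coincide, because $F$ is linear. For $x\in S$ and $y\in\R$,
\[
f(x)-f(y)\leq\kappa\mathbf 1_{\{|x-y|\geq b-2a\}}\leq\frac{|x-y|^2}{2\tau_n}.
\]
So Lemma \ref{lem:comparison} applies with $\pi\propto e^{-f/\sigma}\rho$ and $\omega=\rho$, and gives \eqref{eq:leak}.

In case 2, the map $T(x)=x-\tau_nf'(x)$ is a nonconstant polynomial on each of three intervals covering $\R$. Thus $T_\#\mu^n$ is absolutely continuous. Since $T$ is the identity on $S$, every Borel set $A$ satisfies
\[
T_\#\mu^n(A)\leq\mu^n(A\cup S^c)\leq\rho(A)+\rho(S^c)+\ex(\mu^n|\rho).
\]
Lemma \ref{lem:comparison}, applied with $\pi=\omega=\rho$ and with $\R$ in place of $S$, gives $\ex(\mu^{n+1}|\rho)\leq\ex(T_\#\mu^n|\rho)$. This proves \eqref{eq:leak}.

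\emph{Step 4. Conclusion.} For $n\leq e^{c/\sigma}$, \eqref{eq:leak} gives $\mu^n(S^c)\leq(n+1)\rho(S^c)\leq2e^{-c/\sigma}$. Hence $F^\sigma(\mu^n)\geq-2\kappa e^{-c/\sigma}$. Comparing with \eqref{eq:inf} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}
The minimizer will divide its mass equally between two wells. Unless $1/\tau_n$ is very close to $g$, a step either leaves almost all the mass in place or moves almost all of it to the other well.

\begin{proof}
Throughout, $\sigma$ is smaller than a numerical constant.

\emph{Step 1. The family.} Let $V(x)=|x^2-1|$ and $\Lambda=10^6$. Choose a bounded $q\in C^2(\R)$ whose second derivative has compact support, equals $-3$ on $[-1,1]$, and is at most $1$ everywhere. It is obtained by integrating twice from $0$ an even function of integral zero with these properties. Then $u\coloneqq\Lambda(V-q)$ is $\Lambda$-strongly convex.

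Let $\phi$ be smooth, odd and nondecreasing, with $\phi(x)=\sgn x$ for $|x|\geq1/2$. Let $\ell(z)=z^2$ for $|z|\leq1/2$ and $\ell(z)=|z|-1/4$ otherwise. Define
\[
F_g(\mu)=\Lambda\int q\,\dd\mu+g\,\ell\Big(\int\phi\,\dd\mu\Big),\qquad\text{so that}\qquad f_\mu=\Lambda q+g\,\ell'\Big(\int\phi\,\dd\mu\Big)\phi .
\]
Assumptions \ref{ass:convex}--\ref{ass:rho} hold with a common $L$. Let $\pi_0\propto e^{-\Lambda V/\sigma}$, and let $\pi_{\pm1}$ be $\pi_0$ conditioned on $\{\pm x>0\}$. Set
\[
\mathcal E(\mu)\coloneqq\sigma\big(1+\KL(\mu|\pi_0)\big),\qquad t(\mu)\coloneqq\min\{\mu(x<0),\mu(x>0)\}.
\]
Since $\int\phi\,\dd\pi_0=0$, we have
\[
F_g^\sigma(\mu)-\inf F_g^\sigma=\sigma\KL(\mu|\pi_0)+g\,\ell\Big(\int\phi\,\dd\mu\Big).
\]
It therefore suffices to keep $|\int\phi\,\dd\mu^n|\geq1/2$. We start from $\mu^0=\pi_{1}$, for which $\mathcal E\leq2\sigma$ and $t=0$. Then $\Delta$ is uniformly bounded. So is $D$, by Remark \ref{rem:D} and because the functions $F_g$ are uniformly bounded.

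As $\alpha\to\infty$ we have $\int e^{-\alpha V}\dd x\sim2/\alpha$. Hence $\int e^{\Lambda V/(2\sigma)}\dd\pi_0\to2$, and the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:V}
\int V\dd\mu\leq\frac2\Lambda\,\mathcal E(\mu)\qquad\text{for all }\mu.
\end{equation}
Note also that $|\phi-\sgn|\leq\mathbf 1_{\{|x|<1/2\}}\leq2V$.

Call $\mu$ \emph{one-sided} if $t(\mu)\leq1/8$ and $\mathcal E(\mu)\leq45\sigma$. For such $\mu$ we may assume, by reflection, that most of the mass is on the right. Then \eqref{eq:V} gives $\int\phi\,\dd\mu\geq1/2$. Whenever $\int\phi\,\dd\mu\geq1/2$, a step of size $\tau=1/\lambda$ from $\mu$ minimizes
\begin{equation}\label{eq:stepg}
\nu\mapsto\mathcal E(\nu)+g\int\phi\,\dd\nu+\frac\lambda2\W_2^2(\nu,\mu).
\end{equation}
We call the step \emph{short} if $\lambda\geq200$, and \emph{long} otherwise.

\emph{Step 2. A run of short steps.} Let $g\leq2$, let $\mu$ be one-sided, and let $\mu'$ result from at most $e^{1/\sigma}$ short steps started at $\mu$. We claim that
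\begin{equation}\label{eq:run}
\int\phi\,\dd\mu'\geq\frac12,\qquad t(\mu')\leq t(\mu)+3\mathcal E(\mu),\qquad\mathcal E(\mu')\leq15\,\mathcal E(\mu).
\end{equation}
By induction on the length of the run, we may assume that all its steps have the form \eqref{eq:stepg}. Their proximal Gibbs measure is $\pi\propto e^{-g\phi/\sigma}\pi_0$. Put $\omega=e^{\phi/\sigma}\pi_0$ and $S=\{|x|\geq3/4\}$. For $x\in S$ and $y\in\R$,
\[
(1+g)(\phi(x)-\phi(y))\leq6\cdot\mathbf 1_{\{|x-y|\geq1/4\}}\leq\frac\lambda2|x-y|^2 .
\]
By Lemma \ref{lem:comparison}, each step increases $\ex(\cdot|\omega)$ by at most $\omega(S^c)$. Since $V\geq7/16$ on $S^c$, we have $\omega(S^c)\leq e^{-2/\sigma}$ and $\omega(x<1/2)\leq2e^{-1/\sigma}$.

Let $p=\dd\mu/\dd\pi_0$. Markov's inequality gives $\mu(\log p>1/\sigma)\leq\sigma\int(\log p)_+\dd\mu\leq\mathcal E(\mu)$. With \eqref{eq:V}, this shows that
\[
\ex(\mu|\omega)\leq\mu(x<1/2)+\mu(\log p>1/\sigma)\leq t(\mu)+2\mathcal E(\mu).
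\]
Consequently,
\[
\mu'(x<1/2)\leq t(\mu)+2\mathcal E(\mu)+3e^{-1/\sigma}\leq t(\mu)+3\mathcal E(\mu),
\]
and so $\int\phi\,\dd\mu'\geq1-2t(\mu)-6\mathcal E(\mu)$. This gives the first two claims. Finally, $\mathcal E+g\int\phi$ does not increase along the run, and $\int\phi\,\dd\mu\leq1-2t(\mu)+\mathcal E(\mu)$. Thus $\mathcal E(\mu')\leq(1+7g)\mathcal E(\mu)$, which proves \eqref{eq:run}.

\emph{Step 3. A long step.} Let $g\in[1,201]$, let $\mu$ be one-sided, and let $\nu$ minimize \eqref{eq:stepg} with $\lambda<200$ and $\lambda\neq g$. Put $c(x,y)=g\phi(y)+\frac\lambda2|x-y|^2$. Both $|x-\sgn x|$ and its square are at most $V(x)$. Hence, for $x,y\neq0$,
\begin{equation}\label{eq:round}
|c(x,y)-c(\sgn x,\sgn y)|\leq(2g+3\lambda)\big(V(x)+V(y)\big)\leq1002\big(V(x)+V(y)\big).
\end{equation}
Define $T$ on $\{\pm1\}$ by $T(-1)=-1$ and $T(1)=\sgn(\lambda-g)$. Evaluating the four values of $c$ gives
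\begin{equation}\label{eq:margin}
c(i,j)-c(i,T(i))\geq2|g-\lambda|\,\mathbf 1_{\{j\neq T(i)\}},\qquad i,j\in\{\pm1\}.
\end{equation}

Let $(X,Y)$ be an optimal coupling of $(\mu,\nu)$ and $\eta=\PP(\sgn Y\neq T(\sgn X))$. Given $X$, draw $Y'$ from $\pi_{T(\sgn X)}$. Its law $\nu'$ is at most $2\pi_0$, so $\mathcal E(\nu')\leq2\sigma$. Optimality of $\nu$ gives $\mathcal E(\nu)+\E c(X,Y)\leq2\sigma+\E c(X,Y')$. By \eqref{eq:V}, \eqref{eq:round} and \eqref{eq:margin},
\[
\mathcal E(\nu)+2|g-\lambda|\eta\leq2\sigma+\frac1{200}\big(2\mathcal E(\mu)+\mathcal E(\nu)+2\sigma\big).
\]
Since $\mathcal E(\mu)\leq45\sigma$, it follows that $\mathcal E(\nu)\leq3\sigma$ and $\eta\leq2\sigma/|g-\lambda|$. The map $T$ is the identity if $\lambda>g$, and is constant if $\lambda<g$. Therefore
\begin{equation}\label{eq:long}
\mathcal E(\nu)\leq3\sigma,\qquad t(\nu)\leq t(\mu)\mathbf 1_{\{\lambda>g\}}+\frac{2\sigma}{|g-\lambda|}.
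\end{equation}

\emph{Step 4. Proof of part 1.} If the constant step is short, take $g=1$ and apply \eqref{eq:run}. If it is long, take $g=201$. Then \eqref{eq:long} shows inductively that $\mathcal E(\mu^n)\leq3\sigma$ and $t(\mu^n)\leq2\sigma$, so all iterates are one-sided.

\emph{Step 5. Proof of part 2.} Let $N=\lfloor(100\sigma\log(1/\sigma))^{-1}\rfloor$ and $\lambda_n=1/\tau_n$. The set
\[
B=\{g\in[1,2]:|g-\lambda_n|\geq1/(4N)\text{ for all }0\leq n<N\}
\]
has Lebesgue measure at least $1/2$, and $\int_B|g-\lambda_n|^{-1}\dd g\leq1+2\log(4N)$ for each $n<N$. So some $g\in B$ satisfies $\sum_{n<N}|g-\lambda_n|^{-1}\leq2N(1+2\log(4N))$. Fix this $g$.

Split the first $N$ steps into long steps and maximal runs of short steps. As long as the iterates are one-sided, \eqref{eq:long} gives $\mathcal E\leq3\sigma$ at the start of each run. By \eqref{eq:run}, $\mathcal E\leq45\sigma$ during the run, and $t$ grows by at most $9\sigma$ over it. By induction, all $\mu^n$ with $n\leq N$ are one-sided, because
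\[
t(\mu^n)\leq9\sigma N+2\sigma\sum_{j<N}\frac1{|g-\lambda_j|}\leq\sigma N\big(13+8\log(4N)\big)\leq\frac18 .\qedhere
\]
\end{proof}

\section{Additional lemmas}
\begin{lemma}[Linearization error]\label{lem:error}
Let Assumptions \ref{ass:convex}--\ref{ass:rho} hold and $F^\sigma(\mu),F^\sigma(\nu)<\infty$. Then
\[
F^\sigma(\mu)-F^\sigma(\nu)=\sigma\KL(\mu|\Phi[\mu])-\sigma\KL(\nu|\Phi[\mu])-R,
\]
where $0\leq R\leq\frac23L\,\W_1(\nu,\mu)\,\W_2(\nu,\mu)$.
\end{lemma}
\begin{proof}
The identity holds with $R=F(\nu)-F(\mu)-\int f_\mu\dd(\nu-\mu)$, which is nonnegative by convexity. Let $\mu_t=\mu+t(\nu-\mu)$. Convexity of $\W_2^2$ gives $\W_2(\mu_t,\mu)\leq\sqrt t\,\W_2(\nu,\mu)$. So $f_{\mu_t}-f_\mu$ is Lipschitz with constant $L\sqrt t\,\W_2(\nu,\mu)$, and
\[
R=\int_0^1\!\!\int(f_{\mu_t}-f_\mu)\,\dd(\nu-\mu)\,\dd t\leq L\,\W_1(\nu,\mu)\,\W_2(\nu,\mu)\int_0^1\sqrt t\,\dd t .\qedhere
\]
\end{proof}

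In the remaining lemmas, $\pi$ is any probability measure with a positive Lebesgue density, $\mu\in\Pt$ is absolutely continuous, and
\[
\mathcal J_\tau(\nu)\coloneqq\sigma\KL(\nu|\pi)+\frac1{2\tau}\W_2^2(\nu,\mu).
\]

\begin{lemma}[Dependence on the step size]\label{lem:wellposed}
For each $\tau>0$, $\mathcal J_\tau$ has a unique minimizer $\nu_\tau\in\Pt$. The function $r(\tau)=\W_2(\nu_\tau,\mu)$ is continuous and nondecreasing, and
\begin{equation}\label{eq:stability}
\sigma\|\nu_\tau-\nu_{\tau'}\|^2\leq\Big(\frac1{2\tau}-\frac1{2\tau'}\Big)\big(r(\tau')^2-r(\tau)^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The function $\mathcal J_\tau$ is finite at $\pi$ conditioned on a ball. Both of its terms are nonnegative and weakly lower semicontinuous, and the first has weakly compact sublevel sets. Hence a minimizer $\nu_\tau$ exists.

Let $\mathcal J_\tau(\nu)<\infty$ and $\bar\nu=(1-t)\nu_\tau+t\nu$. Convexity of $\W_2^2$ and Pinsker's inequality give
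\begin{align*}
(1-t)\mathcal J_\tau(\nu_\tau)+t\mathcal J_\tau(\nu)-\mathcal J_\tau(\bar\nu)
&\geq\sigma(1-t)\KL(\nu_\tau|\bar\nu)+\sigma t\KL(\nu|\bar\nu)\\
&\geq\tfrac12\sigma t(1-t)\|\nu-\nu_\tau\|^2 .
\end{align*}
Use $\mathcal J_\tau(\bar\nu)\geq\mathcal J_\tau(\nu_\tau)$, divide by $t$ and let $t\downarrow0$. This yields $\mathcal J_\tau(\nu)-\mathcal J_\tau(\nu_\tau)\geq\frac\sigma2\|\nu-\nu_\tau\|^2$, which proves uniqueness. Adding this inequality for $(\tau,\nu_{\tau'})$ and $(\tau',\nu_\tau)$ gives \eqref{eq:stability}, and hence monotonicity.

Monotonicity makes $r$ locally bounded. If $\tau'\to\tau$, then $\nu_{\tau'}\to\nu_\tau$ by \eqref{eq:stability}. Also $\mathcal J_{\tau'}(\nu_{\tau'})\leq\mathcal J_{\tau'}(\nu_\tau)$, so $\mathcal J_\tau(\nu_{\tau'})\to\mathcal J_\tau(\nu_\tau)$. Both terms of $\mathcal J_\tau$ are lower semicontinuous and their sum converges, so each converges. Thus $r$ is continuous.
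\end{proof}

\begin{lemma}[Pointwise optimality condition]\label{lem:pointwise}
Let $k=\dd\nu_\tau/\dd\pi$, and let $(X,Y)$ be an optimal coupling of $(\mu,\nu_\tau)$. Almost surely, $k(Y)>0$ and
\[
\log k(X)-\log k(Y)\geq\frac{|X-Y|^2}{2\tau\sigma}.
\]
\end{lemma}
\begin{proof}
The first claim holds because $Y$ has density $k$. Let $p=\dd\mu/\dd\pi$, and suppose that the inequality fails with positive probability. Then, for some $M$, it fails on an event $E$ of positive probability on which $p(X)\leq M$, $k(X)\leq M$ and $1/M\leq k(Y)\leq M$.

Let $\chi$ be the density with respect to $\pi$ of the signed measure $\PP(X\in\cdot\,,E)-\PP(Y\in\cdot\,,E)$. It is bounded and vanishes where $k>M$. For $t\in(0,1]$, the probability measure $\nu^t=(k+t\chi)\pi$ is obtained by cancelling a fraction $t$ of the moves in $E$. Hence
\[
\W_2^2(\nu^t,\mu)\leq\W_2^2(\nu_\tau,\mu)-t\,\E\big[|X-Y|^2\mathbf 1_E\big].
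\]
By convexity, the quotients $t^{-1}[(k+t\chi)\log(k+t\chi)-k\log k]$ are bounded above by a constant and decrease to $(1+\log k)\chi$ as $t\downarrow0$. This limit is read as $0$ where $\chi=0$, and as $-\infty$ where $k=0<\chi$. Monotone convergence gives
\[
\limsup_{t\downarrow0}\frac{\mathcal J_\tau(\nu^t)-\mathcal J_\tau(\nu_\tau)}t\leq\E\Big[\Big(\sigma\log k(X)-\sigma\log k(Y)-\frac{|X-Y|^2}{2\tau}\Big)\mathbf 1_E\Big]<0 .
\]
This contradicts the minimality of $\nu_\tau$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $\omega=e^{h/\sigma}\pi$ be a finite measure, with $h:\R^d\to\R$ Borel. Let $S$ be a Borel set such that $h(x)-h(y)\leq|x-y|^2/(2\tau)$ for all $x\in S$ and $y\in\R^d$. Then
\[
\ex(\nu_\tau|\omega)\leq\ex(\mu|\omega)+\omega(S^c).
\]
\end{lemma}
\begin{proof}
Let $K=\dd\nu_\tau/\dd\omega=ke^{-h/\sigma}$ and $A=\{K>1\}$. By Lemma \ref{lem:pointwise}, $K(X)\geq K(Y)$ a.s.\ on $\{X\in S\}$. So $Y\in A$ implies $X\in A\cup S^c$, and
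\[
\ex(\nu_\tau|\omega)=\nu_\tau(A)-\omega(A)\leq\mu(A\cup S^c)-\omega(A\cup S^c)+\omega(S^c)\leq\ex(\mu|\omega)+\omega(S^c).\qedhere
\]
\end{proof}

\appendix
\section{Auxiliary results}\label{app}
We use the following standard facts; see \cite{DE} for relative entropy, \cite{Villani} for optimal transport, and \cite{BL} for item 4.
\begin{enumerate}
\item The relative entropy of two joint laws is that of their marginals in one variable, plus the mean relative entropy of the conditional laws. In particular, it does not increase on passing to a marginal. The function $\KL(\cdot|\pi)$ is weakly lower semicontinuous, with weakly compact sublevel sets.
\item If $\mu=p\,\pi$, then $\|\mu-\pi\|^2\leq2\KL(\mu|\pi)$ (Pinsker). Moreover, $\int(\sqrt p-1)^2\dd\pi$ is at most both $\KL(\mu|\pi)$ and $\KL(\pi|\mu)$.
\item For measurable $h$ bounded below, $\int h\,\dd\mu\leq\KL(\mu|\pi)+\log\int e^h\dd\pi$ (Donsker--Varadhan).
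\item If $\pi\propto e^{-W}$ and $W-\frac\alpha2|\cdot|^2$ is convex with $\alpha>0$, then $\W_2^2(\mu,\pi)\leq\frac2\alpha\KL(\mu|\pi)$ for all $\mu$ (Talagrand).
\item The function $\W_2^2$ is jointly convex under mixtures and weakly lower semicontinuous. The distance $\W_1(\mu,\nu)$ is the supremum of $\int h\,\dd(\mu-\nu)$ over $1$-Lipschitz $h$.
\item If $W$ is continuous and grows at least quadratically, then $-\sigma\log\int_Oe^{-W/\sigma}\dd x\to\inf_OW$ as $\sigma\to0$, for every nonempty open set $O$ (Laplace).
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879.
\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.
\bibitem{BG} L.~Boccardo and T.~Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.} 87, 1989.
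\bibitem{CRW} F.~Chen, Z.~Ren and S.~Wang. Entropic fictitious play for mean field optimization problem. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{Chizat} L.~Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.
\bibitem{JKT} M.~Jacobs, I.~Kim and J.~Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557.
\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.
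\bibitem{KBG} C.~Kent, J.~Blanchet and P.~Glynn. Frank--Wolfe methods in probability space. arXiv:2105.05352.
\bibitem{LMSS} R.-A. Lascu, M.~B. Majka, D.~\v{S}i\v{s}ka and \L.~Szpruch. Linear convergence of proximal descent schemes on the Wasserstein space. arXiv:2411.15067.
\bibitem{Lavigne} P.~Lavigne. Regularized mean-field optimization problems: A conditional gradient approach in the flat geometry. arXiv:2612.24108.
\bibitem{LST} Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{McBride} D.~McBride, P.~Khandagale, C.~Garcia-Cardona and Y.~T. Lin. Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081.
\bibitem{MS} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42, 2014.
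\bibitem{NWS} A.~Nitanda, D.~Wu and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{Nylof} J.~Nyl\"of, S.~Nietert, J.~Pallage, G.~Ferrari-Trecate, D.~Kuhn and J.~Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.
\bibitem{SKL} A.~Salim, A.~Korba and G.~Luise. The Wasserstein proximal gradient algorithm. \emph{NeurIPS}, 2020.
\bibitem{Ushiyama} K.~Ushiyama, Y.~Feng, K.~Fujii, Y.~Fujimoto and N.~Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.
\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem{ZC} S.~Zhu and X.~Chen. Convergence analysis of the Wasserstein proximal algorithm beyond geodesic convexity. arXiv:2501.14993.
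\end{thebibliography}

\end{document}
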